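# Precomputed STAGE-edge-graphs Reveal Masked Links: A Sharp All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

STAGE (Shen et al., 2025) replaces node attributes by edge features built from empirical conditional probabilities. These probabilities are estimated from the edge set, so features computed before some edges are masked still depend on those edges. We ask how much they reveal, and find the exact threshold for sparse graphs. Let there be $n$ nodes, $d=(\log n)^{\omega(1)}$ attributes, $m$ visible edges and $k$ masked edges. On a random graph with pure noise attributes, where no link is predictable, the threshold is

$$m\,d^2\log d=k\log(n^2/k).$$

Above it, all masked edges can be recovered exactly. Below it, no method recovers a constant fraction of them. The recovery half holds for every masked graph of small maximum degree. Within a factor $O(\log d)$ of the threshold, a polynomial-time linear decoder succeeds on random graphs. In particular, one STAGE-edge-graph determines a random graph with $\Theta(n)$ edges as soon as $d$ passes $\sqrt{2|E|}$.

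## 1. Introduction

Link predictors are commonly trained by masking: some edges are removed, and the model must restore them. This is meaningful only if the remaining input keeps no record of the removed edges. Ordinary node attributes meet the requirement, since they are not computed from the edges.

STAGE (Shen et al., 2025) encodes attributes differently. To transfer across attribute domains, it gives each edge a *STAGE-edge-graph*, whose weights describe how the attributes at the two ends of a random edge depend on each other. The weights are averages over the whole edge set, and they are computed once, during preprocessing (their Appendix H.2). Masking an edge afterwards removes its own STAGE-edge-graph but leaves its contribution to all the others. That contribution is typically of order $1/|E|$, so it appears harmless. *How many masked edges can be read from the STAGE-edge-graphs of the edges that remain?*

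Known sharp thresholds for reconstruction from counts do not answer this question, because they assume independent or freely designed measurements. Here the $d^2$ measurements on one edge are products of only $2d$ node sets. Measurements on different edges also use nested sets from the same $d$ orderings.

In this paper, we show that each visible STAGE-edge-graph is worth $(1+o(1))\,d^2\log d$ nats at the point where recovery becomes possible. The masked edges are determined once this total exceeds their entropy (Theorem 3.1). Short of that point, essentially none of them can be found (Theorem 3.2). We also give an efficient decoder (Theorem 3.3). For a random graph with $\Theta(n)$ edges, the critical fraction of visible edges is only $\log n/(d^2\log d)$.

## 2. STAGE with Masked Edges

Let $V=[n]$, and let $\Omega$ be the set of ordered pairs of distinct nodes. We identify edge multisets with nonnegative vectors in $\mathbb Z^\Omega$. Degrees count incoming and outgoing edges with multiplicity. Node $v$ has ordered attributes $x^v_1,\dots,x^v_d$, collected in the table $\boldsymbol X$.

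For $q=(u,v)\in\Omega$, $\Delta\in\mathbb Z^\Omega$ and $i,j\in[d]$, define the *counts*

$$N^q_{ij}(\Delta)=\sum_{(a,b)\in\Omega}\Delta_{ab}\,\mathbf 1[x^a_i\le x^u_i]\,\mathbf 1[x^b_j\le x^v_j].\tag{1}$$

The marginal counts $N^q_{i0}$ and $N^q_{0j}$ omit the second and the first indicator, respectively. The STAGE-edge-graph of $q\in E$ has a $2d\times 2d$ weight matrix $\boldsymbol S^q$ with off-diagonal blocks

$$\boldsymbol S^q_{i,d+j}=\frac{N^q_{ij}(E)}{N^q_{0j}(E)},\qquad \boldsymbol S^q_{d+j,i}=\frac{N^q_{ij}(E)}{N^q_{i0}(E)}\tag{2}$$

(Shen et al., 2025, Algorithm 1 and Appendix B.3). Its other entries are determined by $\boldsymbol X$, $|E|$ and the marginal counts.

**Definition 2.1** (Masked observation)**.** Let $E=Q+H$, where $Q$ is visible, $H$ is masked, $|Q|\le n^2$ and $|H|=k\ge1$. The *observation* is $\mathcal O=(\boldsymbol X,Q,k,(\boldsymbol S^q)_{q\in Q})$, with each $\boldsymbol S^q$ computed from $E$.

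**Asymptotics.** Logarithms are natural, and "w.h.p." means with probability tending to one as $n\to\infty$. Throughout,

$$\log d/\log\log n\to\infty,\qquad d\le n^{2/3}.$$

Hence $\log n=d^{o(1)}$.

**Regular attributes.** For a constant $\kappa\ge1$, call $\boldsymbol X$ *$\kappa$-regular* if its entries are independent and have densities on $[0,1]$ between $1/\kappa$ and $\kappa$. The density may vary with the node and the attribute. By conditioning, this includes models in which latent node types drive both the edges and the attributes.

**The null model.** Here $Q$ and $H$ consist of $m\ge 1$ and $k$ independent uniform elements of $\Omega$, with $m+k\le n\,d^{o(1)}$. The attributes are independent, uniform on $[0,1]$, and independent of the edges. If the STAGE-edge-graphs were computed from $Q$ alone, the observation would be independent of $H$. Any predictive success in this model is therefore leakage.

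## 3. Statistical Limits of Leakage

This section states the results and outlines the arguments. Full proofs are in Appendix B. Put

$$\psi(k)=k\log(n^2/k),\qquad \tau=\frac{m\,d^2\log d}{\psi(k)}.$$

### 3.1. Exact Recovery

Our first result needs no randomness in the graph.

**Theorem 3.1.** *Fix $\kappa\ge 1$ and $\beta>0$. Suppose that $Q$ contains $m$ node-disjoint edges, $H$ has maximum degree $d^{o(1)}$, and some edge of $Q+H$ has multiplicity one. Let $\boldsymbol X$ be $\kappa$-regular. If $\tau\ge1+\beta$, then $H$ can be recovered from $\mathcal O$ w.h.p., using the STAGE-edge-graphs of those $m$ edges only.*

The proof bounds the probability that a competing graph has the same counts. The difficulty is that the counts are strongly dependent. We place a narrow window around each threshold $x^u_i$. Moving an attribute from one side of its window to the other changes only one row of one count matrix, which provides independent coin flips. An anti-concentration lemma then shows that each row vanishes with probability about $d^{-d}$.

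### 3.2. The All-or-Nothing Threshold

The constant in Theorem 3.1 is optimal, even if partial recovery is accepted.

**Theorem 3.2.** *Consider the null model, fix $\beta\in(0,1)$, and let $e_1$ be the first masked edge.*

1. *If $\tau\ge1+\beta$, then $H$ can be recovered from $\mathcal O$ w.h.p.*
2. *If $\tau\le1-\beta$, then $I(e_1;\mathcal O)=o(\log n)$. Consequently, for fixed $\delta>0$, any list of at most $n^{2-\delta}$ pairs computed from $\mathcal O$ contains $e_1$ with probability $o(1)$.*

A single count fluctuates by about $\sqrt k$, which suggests $\frac12\log k$ nats per count. Nesting reduces this to about $\frac12\log(k/m)$, which is $(1+o(1))\log d$ at the threshold. Part 1 shows that the counts attain this entropy bound. Their entropy is concave in $k$, so it is nearly flat past the threshold. Its slope is exactly the information the counts carry about one edge.

### 3.3. A Linear Decoder

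The decoder of Theorem 3.1 uses exhaustive search. A factor $O(\log d)$ more visible edges makes recovery efficient.

**Theorem 3.3.** *There is an absolute constant $C_1$ such that the following holds in the null model. If $m\ge3$ and $md^2\ge C_1k\log n$, then Algorithm 1 outputs $H$ w.h.p., using polynomially many arithmetic operations.*

The algorithm clears the denominators in (2) and obtains each entry of $H$ by rounding a linear function of the counts.

## 4. Consequences for Link Prediction

**Ranking metrics.** In the null model, the masked links are predicted without error above the threshold. Below it, every predictor has vanishing Hits@$n^{1-\delta}$ when ranking all targets of a given source. To see this, apply Theorem 3.2 to the union of its $n$ candidate lists.

**One edge can encode the graph.** Take $m=1$, $k=\Theta(n)$ and $d\sim c\sqrt k$. Then $\tau\to c^2/2$, so the transition is at $d=\sqrt{2k}$.

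**Small batches.** Theorem 3.1 restricts only the degrees of $H$. A batch of $k\le d^2\log d/(3\log n)$ masked links with small degrees is thus determined by any one visible STAGE-edge-graph, even if the visible graph is dense.

**Scope.** Our decoders use the attribute table and the exact, indexed entries of $\boldsymbol S^q$. We do not claim that a trained GNN finds them. Nor do we claim that the test results of Shen et al. (2025) are affected, since edges that never enter (2) cannot leak. The results concern edges masked after preprocessing. Subtracting those edges from the counts before forming (2) removes the leak.

## 5. Related Work

**Leakage in graph learning.** Zhu et al. (2024) study target links left in the message-passing graph. He et al. (2021) and Zhou et al. (2026) reconstruct links from trained models. In our setting the target links are absent and no model has been trained. Reconstruction from aggregate statistics goes back to Dinur & Nissim (2003), and Muthukrishnan & Nikolov (2012) treat range counts. Our linear decoder adapts the correlation statistics of Homer et al. (2008) and Sankararaman et al. (2009).

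**Reconstruction from counts.** For $k$ items among $N$, with $k=N^\theta$, the non-adaptive threshold is $(2+o(1))k\log(N/k)/\log k$ subset counts. The lower bound is due to Djackov and Lindström, and independent random subsets attain it (Gebhard et al., 2019; Feige & Lellouche, 2020). For $m=1$, Theorem 3.1 attains this constant with $d^2$ products of just $2d$ node sets. For polynomially large $m$, our threshold has a different constant or order.

Choi & Kim (2008) reconstruct graphs with the optimal order of freely chosen queries. The closest work on product measurements is Dasarathy et al. (2013). They efficiently recover a real matrix with at most $D$ nonzeros per row and column from a sketch of side $O(\sqrt{Dn}\log n)$. For unweighted bounded-degree graphs with $k=\Theta(n)$, we obtain the optimal side $(1+o(1))\sqrt{2k}$, without efficiency. For random graphs we obtain side $O(\sqrt{k\log n})$ efficiently.

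**All-or-nothing phenomena.** Niles-Weed & Zadik (2021) show that recovery at the entropy bound implies failure below it, for independent measurements with a fixed finite alphabet. We borrow this principle, although their theorem does not apply here. We vary the number of masked edges and use the concavity of random walk entropy (Kaimanovich & Vershik, 1983). Hou & Liu (2026) give related thresholds for graphs planted in random edge weights.

**Techniques.** Lemma B.3 uses Fourier level sets in the manner of Halász (1977) and is related to Rao & Yehudayoff (2022). Lemma B.6 uses the dyadic factorization familiar from discrepancy theory (Matoušek et al., 2020). Lemma B.7 uses the decomposition of Smolyak (1963).

## 6. Conclusion and Future Work

Precomputed STAGE-edge-graphs store a distributed copy of the edge set. For sparse random graphs we determined exactly how much of that copy is needed to restore the rest, and we showed that a linear decoder comes within a logarithmic factor. Our theorems do not cover constant $d$, masked graphs of large degree, or rounded features. These cases, and whether the factor $\log d$ is needed for efficient decoding, remain open.

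## A. Pseudocode of the Linear Decoder

We call the node-disjoint visible edges used by a decoder *probes*, and write $q=(u_q,v_q)$. Fix $\varepsilon\in(0,1/10]$ and put $\zeta=\varepsilon/(20\kappa)$.

**Definition A.1** (Clear attribute)**.** Given $t$ probes, attribute $i$ is *clear* at a probe endpoint $w$ if $x^w_i\in[\zeta,1-\zeta]$ and $|x^w_i-x^{w'}_i|>2\zeta/t$ for each of the other $2t-1$ endpoints $w'$.

The algorithm uses $\kappa=1$ and $\varepsilon=1/10$. Let $I=\{1,\dots,\lfloor d/2\rfloor\}$ and $J=[d]\setminus I$. Put $\phi_s(x)=\mathbf 1[x\le s]-s$, and $z^e_{ij}=(x^a_i,x^b_j)$ for $e=(a,b)$.

**Algorithm 1** Linear decoding

1. Keep the first $m'=\max\{3,\lceil C_1k\log n/d^2\rceil\}$ visible edges, and discard those that meet another kept edge. For the rest, compute $N^q(H)=N^q(E)-N^q(Q)$ by Corollary B.2.
2. For each $e\in\Omega$:
   - Choose $t=\lceil m'/4\rceil$ of these edges, disjoint from $e$, as probes.
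   - For $(i,j)\in I\times J$, let $\boldsymbol\phi_{ij}(x,y)$ be the vector of functions $\phi_{x_i^{u_q}}(x)\,\phi_{x_j^{v_q}}(y)$, over probes $q$ with $i$ clear at $u_q$ and $j$ clear at $v_q$. Let $\Gamma_{ij}$ be their Gram matrix in $L^2([0,1]^2)$.
   - Set $K_{ij}(z,z')=\boldsymbol\phi_{ij}(z)^\top\Gamma_{ij}^{-1}\boldsymbol\phi_{ij}(z')$ and $g(e')=\sum_{i\in I,j\in J}K_{ij}(z^e_{ij},z^{e'}_{ij})$.
   - Output the integer nearest to
$$\widehat H_e=\frac1{g(e)}\Big(\sum_{e'}H_{e'}\,g(e')-\frac k{|\Omega|}\sum_{e'\ne e}g(e')\Big).$$

The Gram matrices are explicit because $\int_0^1\phi_s\phi_{s'}=\min(s,s')-ss'$. The sum involving $H$ is computable from the counts: for $(s,s')=z^q_{ij}$,

$$\sum_{(a,b)}H_{ab}\,\phi_s(x^a_i)\phi_{s'}(x^b_j)=N^q_{ij}(H)-s'N^q_{i0}(H)-sN^q_{0j}(H)+ss'k .$$

## B. Proofs

### B.1. From conditional probabilities to counts

**Lemma B.1.** *Let $\boldsymbol X$ be $\kappa$-regular, $q\in\Omega$, and $\Delta\in\mathbb Z^\Omega$ nonzero modulo a prime $p$. The probability that $p$ divides $N^q_{ij}(\Delta)$ for all $i,j\in[d]$ is at most $e^{-c_0d}$, where $c_0=c_0(\kappa)>0$.*

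*Proof.* Write $q=(u,v)$. The count $N^q_{12}(\Delta)$ is a multilinear polynomial of degree at most two in the bits $\mathbf 1[x^a_1\le x^u_1]$, $a\neq u$, and $\mathbf 1[x^b_2\le x^v_2]$, $b\ne v$. Its coefficients are the entries of $\Delta$.

Take a monomial of largest degree whose coefficient is nonzero modulo $p$. Whatever the other bits are, some assignment of its at most two bits makes the polynomial nonzero modulo $p$.

With probability at least $(2\kappa)^{-2}$, both $x^u_1$ and $x^v_2$ lie in $[1/4,3/4]$. Given such values, the bits are independent and take each value with probability at least $1/(4\kappa)$. So $p\nmid N^q_{12}(\Delta)$ with probability at least $1/(64\kappa^4)$. The attribute pairs $(1,2),(3,4),\dots$ give independent trials. □

**Corollary B.2.** *Suppose $|E|\le 2n^2$ and some edge has multiplicity one. W.h.p., for every $q\in E$, all counts $N^q(E)$, including the marginal ones, can be computed from $\boldsymbol S^q$ in polynomial time.*

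*Proof.* The counts are positive, since $q$ contributes to each. The ratios (2) therefore determine them up to a common factor. Apply Lemma B.1 and a union bound over $q$ and primes $p\le|E|$. Except with probability $2n^4e^{-c_0d}$, the counts at each $q$ have greatest common divisor one, which fixes the factor. □

### B.2. An anti-concentration lemma

We need a bound on a high moment, so that Hölder's inequality can later handle the dependence between attributes.

**Lemma B.3.** *Fix $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1/10]$. Let $h$ be a sufficiently large integer and $M=\lceil h^{2-\varepsilon}\rceil$. For $s\in[M]$, let $w_s=c\eta_s+o_s\in\mathbb Z^h$. Here $c$ is a positive integer, the $o_s$ are fixed, and the $\eta_{sj}$ are independent Bernoulli variables with parameters in $[\alpha,1-\alpha]$. Assume that always $\|w_s\|_\infty\le h$. With $\sigma$ uniform on $\{0,1\}^M$, put*

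$$F=\max_y\ \mathbb P_\sigma\Big(\sum_s\sigma_sw_s=y\Big).$$

*Then $(\mathbb E F^{2h})^{1/(2h)}\le2h^{-(1-4\varepsilon)h}$.*

*Proof.* In this proof, $\|\cdot\|$ denotes Euclidean distance to the integer lattice. Let $W$ have rows $w_s$. Fourier inversion on $\mathbb T^h=(\mathbb R/\mathbb Z)^h$ and the bound $|\cos\pi x|\le e^{-\|x\|^2}$ give

$$F\le\int_{\mathbb T^h}e^{-\|W\theta\|^2}d\theta\le h^{-h}+\operatorname{vol}\Lambda,\qquad\Lambda=\{\theta:\|W\theta\|^2\le h\log h\}.$$

Put $\rho=h^{-1/2+\varepsilon}$ and $\gamma=\alpha^2/100$.

*Step 1: one direction.* Let $\vartheta$ have entries in $[-1/2,1/2]$ and length at least $\rho$. Let $\eta$ have independent Bernoulli entries as above. We claim that, for all real $y$,

$$\mathbb P(\|y+\langle\vartheta,\eta\rangle\|\ge\gamma\rho)\ge\gamma.\tag{3}$$

If some $|\vartheta_j|\ge\rho$, condition on the other coordinates. One of the two values of $\eta_j$ gives distance at least $\rho/2$, which proves (3).

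Otherwise, select coordinates with $\rho^2\le\sum\vartheta_j^2\le2\rho^2$ and condition on the rest. Let $Z=\sum\vartheta_j(\eta_j-\eta'_j)$ over the selected coordinates, where $\eta'$ is an independent copy. Then $\alpha\rho^2\le\mathbb EZ^2\le2\rho^2$ and $\mathbb EZ^4\le12\rho^4$. The Paley–Zygmund and Chebyshev inequalities give

$$\mathbb P\big(\rho\sqrt{\alpha/2}\le|Z|\le1/2\big)\ge\alpha^2/48-8\rho^2\ge2\gamma .$$

On this event, one of the two copies of $y+\langle\vartheta,\eta\rangle$ has distance at least $\rho\sqrt{\alpha/8}$ from $\mathbb Z$. This proves (3).

*Step 2: few blocks are bad.* Split $[h]$ into $B=\lceil h^{2\varepsilon}\rceil$ blocks $J_1,\dots,J_B$ whose sizes differ by at most one. Let $\Theta_l$ consist of those $\theta$ supported on $J_1\cup\dots\cup J_l$ with $\|c\theta_{J_l}\|\ge\rho$. Call block $l$ *bad* if some $\theta\in\Theta_l$ has $\|W\theta\|\le2\sqrt{h\log h}$. This event depends only on the first $l$ blocks of columns of $W$.

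Condition on the first $l-1$ blocks and fix $\theta\in\Theta_l$. By (3) and Chernoff's bound, except with probability $e^{-\gamma M/8}$,

$$\|W\theta\|^2\ge\gamma^3\rho^2M/2>9h\log h .$$

Choose one point of $\Theta_l$ in each grid cube of side $h^{-3}$ that meets it. There are at most $h^{3h}$ such points. Within a cube, $\|W\theta\|$ varies by at most $\sqrt M/h\le1$. Hence block $l$ is bad with conditional probability at most $e^{-\gamma M/10}$.

It follows that at least $\varepsilon B$ blocks are bad with probability at most

$$2^Be^{-\gamma\varepsilon BM/10}\le\exp(-h^{2+\varepsilon/2}).$$

*Step 3: volume.* Suppose block $l$ is good, and $\theta,\theta'\in\Lambda$ agree on all later blocks. Then $\|c(\theta-\theta')_{J_l}\|<\rho$.

Multiplication by $c$ preserves Haar measure, and a ball of radius $\rho$ in dimension $b$ has volume at most $(2\pi e\rho^2/b)^{b/2}$. So, with the later blocks fixed, the possible values of $\theta_{J_l}$ have measure at most $(8h^{-1+2\varepsilon})^{|J_l|}$.

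Apply Fubini's theorem successively to the projections of $\Lambda$ onto blocks $l,\dots,B$. If fewer than $\varepsilon B$ blocks are bad, the good blocks contain at least $(1-2\varepsilon)h$ coordinates, and

$$\operatorname{vol}\Lambda\le(8h^{-1+2\varepsilon})^{(1-2\varepsilon)h}\le\tfrac12h^{-(1-4\varepsilon)h}.$$

Thus $\mathbb EF^{2h}\le h^{-2(1-4\varepsilon)h^2}+\exp(-h^{2+\varepsilon/2})$, and the second term is the smaller one. □

### B.3. Exact recovery

Order the $m$ probes. Let $\mathcal C_t$ be the event that, with respect to the first $t$ probes, each of their endpoints has at least $(1-\varepsilon)d$ clear attributes. An attribute fails to be clear with probability at most $10\kappa\zeta=\varepsilon/2$, independently across attributes. By Hoeffding's inequality,

$$\mathbb P(\mathcal C_1\cap\dots\cap\mathcal C_m)\ge1-2m^2e^{-\varepsilon^2d/2}.\tag{4}$$

Let $D=d^{o(1)}$ be the maximum degree of $H$. A *clean matching* in $\Delta\in\mathbb Z^\Omega$ is a family of node-disjoint pairs $(a_s,b_s)$ such that:

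- all entries $\Delta_{a_sb_s}$ equal one positive integer $c$;
- $\Delta$ vanishes, in both directions, between nodes of different pairs;
- $\sum_b|\Delta_{a_sb}|\le5D$ for every $s$.

**Lemma B.4.** *Let $H'$ be any multiset of $k$ edges, $\Delta=H-H'$ and $\ell=\|\Delta\|_1/2$. Then $\Delta$ has a clean matching of size at least $\ell/(20D^4)$.*

*Proof.* The positive and negative parts of $\Delta$ each have weight $\ell$, and the positive part has degrees at most $D$. At most $\ell/(2D)$ nodes have negative degree above $4D$. Deleting them leaves positive weight at least $\ell/2$, on nodes of total degree at most $5D$. Some value $c\in[D]$ therefore occurs on at least $\ell/(2D^2)$ remaining pairs.

Choose among these greedily. After choosing $(a,b)$, discard all candidates that meet a neighbor of $a$ or $b$ in the support of $\Delta$. Each step discards at most $10D^2$ candidates. □

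**Lemma B.5.** *Let $h_0=\lfloor(1-\varepsilon)d\rfloor$, $t\in[m]$ and $d^{1/7}\le h\le h_0$, where $t=1$ or $h=h_0$. If $\Delta$ has a clean matching of size at least $2th^{2-\varepsilon/2}$, then for large $n$,*

$$\mathbb P\big(\mathcal C_t\text{ holds and }N^q_{ij}(\Delta)=0\text{ for all probes }q\text{ and all }i,j\big)\le h^{-(1-6\varepsilon)th^2}.$$

*Proof.* Use only the first $t$ probes. Delete the at most $2t$ matched pairs that meet them, leaving $r\ge th^{2-\varepsilon/2}$ pairs. Condition on the attributes of all unmatched nodes. This determines $\mathcal C_t$, which we assume holds. For each probe $q$, choose sets $I_q$ and $J_q$ of $h$ attributes that are clear at $u_q$ and $v_q$, respectively.

*Step 1: filling the windows.* Each density is a mixture in which the uniform density has weight $1/\kappa$. Call $x^{a_s}_i$ *flagged* if it is drawn from that component. For $i\in I_q$, put

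$$U_{qi}=\{s:\ x^{a_s}_i\text{ is flagged and }|x^{a_s}_i-x^{u_q}_i|\le\zeta/t\}.$$

For fixed $i$, the windows are disjoint, and so are the sets $U_{qi}$.

Let $M=\lceil h^{2-\varepsilon}\rceil$, and call $(q,i)$ *full* if $|U_{qi}|\ge M$. We have $\mathbb E|U_{qi}|=2\zeta r/(\kappa t)\ge2M$. For any $b$ pairs $(q,i)$, the sum of the $|U_{qi}|$ is a sum of independent indicators indexed by $(s,i)$. So none of these pairs is full with probability at most $e^{-bM/4}$. Hence at least $(1-\varepsilon)th$ pairs are full, except with probability

$$2^{th}e^{-\varepsilon thM/4}\le\tfrac12h^{-th^2}.$$

Condition on such sets $U_{qi}$. Keep the first $M$ elements of each full set and discard the other sets.

*Step 2: independent coins.* For $s\in U_{qi}$, let $\sigma_{si}=\mathbf 1[x^{a_s}_i\le x^{u_q}_i]$. Reveal the distances $|x^{a_s}_i-x^{u_q}_i|$ of these entries, and reveal all other entries of $\boldsymbol X$. The $\sigma_{si}$ remain independent fair coins.

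The window contains the $i$-th attribute of no other probe endpoint, so $\sigma_{si}$ affects no other indicator in (1). Therefore $(N^q_{ij}(\Delta))_{j\in J_q}$ equals a revealed vector plus $\sum_{s\in U_{qi}}\sigma_{si}w^q_s$, where

$$w^q_s=\Big(\sum_b\Delta_{a_sb}\mathbf 1[x^b_j\le x^{v_q}_j]\Big)_{j\in J_q}.$$

Let $F_{qi}$ be the largest atom of this sum of coins. The conditional probability that all counts vanish is at most $\prod F_{qi}$, taken over the full pairs.

*Step 3: averaging over the nodes $b_s$.* The matching is clean, so the only matched node contributing to $w^q_s$ is $b_s$. Thus $w^q_s=c\eta_s+o_s$, where $o_s$ is already fixed and $\eta_{sj}=\mathbf 1[x^{b_s}_j\le x^{v_q}_j]$. Lemma B.3 applies with $\alpha=\zeta/\kappa$, since $\|w^q_s\|_\infty\le5D\le h$.

For fixed $i$, the $F_{qi}$ depend on disjoint sets of nodes $b_s$, so they are independent. At most $2h$ values of $i$ occur, because $t=1$ or $d\le2h$. Hölder's inequality across $i$ now gives

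$$\mathbb E\prod F_{qi}\le\prod\big(\mathbb EF_{qi}^{2h}\big)^{1/(2h)}\le\big(2h^{-(1-4\varepsilon)h}\big)^{(1-\varepsilon)th}\le\tfrac12h^{-(1-6\varepsilon)th^2}.\qquad\square$$

**Proof of Theorem 3.1.** Choose $\varepsilon$ with $(1-9\varepsilon)(1+\beta)>1$. By Corollary B.2, the decoder knows $N^q(H)$ at every probe. It outputs a multiset of $k$ edges with these counts.

By (4), it suffices to show that the expected number of $H'\ne H$ with the same counts, on the event $\bigcap_t\mathcal C_t$, is $o(1)$. Let $\ell=\|H-H'\|_1/2$ and $r=\lceil\ell/(20D^4)\rceil$. At most $n^{4\ell}$ multisets $H'$ have a given $\ell$. Put $R=2h_0^{2-\varepsilon/2}$.

*Case 1: $\ell\le\sqrt d$.* Apply Lemma B.1 with a prime larger than $k$. These $H'$ contribute at most $\sqrt d\,n^{4\sqrt d}e^{-c_0d}=o(1)$.

*Case 2: $\ell>\sqrt d$ and $r<mR$.* Here $r\ge d^{1/3}$. If $r\ge R$, take $h=h_0$ and $t=\lfloor r/R\rfloor$. Otherwise take $t=1$ and $h=\lfloor(r/2)^{1/(2-\varepsilon/2)}\rfloor$. Either way, $h\ge d^{1/7}$ and $r/5\le th^{2-\varepsilon/2}\le r/2$. Hence

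$$th^2\ge\frac{\ell\,d^{\varepsilon/14}}{100D^4}\ge10\,\ell\log n .$$

By Lemmas B.4 and B.5, each such $H'$ has probability at most $n^{-5\ell}$. Their total contribution is $o(1)$.

*Case 3: $r\ge mR$.* Take $t=m$ and $h=h_0$. Each such $H'$ has probability at most $\exp(-(1-9\varepsilon)md^2\log d)$. Since $k\le nD$, the number of all multisets of size $k$ is at most

$$(2en^2/k)^k=e^{(1+o(1))\psi(k)}.\tag{5}$$

The product tends to zero by the choice of $\varepsilon$. □

### B.4. The all-or-nothing threshold

In the null model, let $Z=(\boldsymbol X,Q)$, and let $e_1,e_2,\dots$ be independent uniform edges. Let $Y_l$ be the vector of all joint and marginal counts of $e_1+\dots+e_l$ at the $m$ visible edges. Let $\Phi(l)$ be the Shannon entropy of $Y_l$ given $Z$. The observation $\mathcal O$ is a function of $(Z,Y_k)$.

**Lemma B.6.** *With $L=\lceil\log_2n\rceil+1$,*

$$\Phi(l)\le md^2\log\big(5+5L^2\sqrt{l/m}\big)+2md\log(l+1).$$

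*Proof.* The last term bounds the entropy of the marginal counts. Fix $Z$ and $i,j\in[d]$. Let $A$ be the $m\times|\Omega|$ zero-one matrix of the map $\Delta\mapsto(N^q_{ij}(\Delta))_{q\in Q}$.

An initial segment of ranks is a disjoint union of at most $L$ dyadic intervals, and each rank lies in $L$ dyadic intervals. Factoring through products of dyadic intervals gives $A=A_1A_2$. Here $A_1$ has at most $L^2$ ones per row, $A_2$ has $L^2$ ones per column, and all other entries are zero. The singular values of $A$ thus sum to at most

$$\|A_1\|_F\|A_2\|_F\le L^2\sqrt{m|\Omega|}.$$

The $m$ counts have covariance $\Sigma\preceq(l/|\Omega|)AA^\top$. Adding an independent uniform point of $[0,1]^m$ turns their entropy into a differential entropy. By the Gaussian maximum entropy bound, it is at most $\frac12\log\det(2\pi e(\Sigma+\mathrm{Id}/12))$.

Let $\lambda_1,\dots,\lambda_m$ be the singular values of $\sqrt{l/|\Omega|}\,A$. By concavity, the last bound is at most

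$$\sum_s\log(5+5\lambda_s)\le m\log\big(5+5L^2\sqrt{l/m}\big).$$

Summing over $i,j$ finishes the proof. □

**Proof of Theorem 3.2.** *Part 1.* W.h.p., $H$ has maximum degree $O(k/n+\log n)=d^{o(1)}$, and the first visible edge has multiplicity one.

Consider the first $m'=\lceil(1+\beta)\psi(k)/(d^2\log d)\rceil\le m$ visible edges. Since $m'=o(n)$, each meets another with probability $o(1)$. So w.h.p. $(1-o(1))m'$ of them are node-disjoint. Condition on the graph and apply Theorem 3.1 with $\beta/2$.

*Part 2.* On $[1,k]$, the function $\psi$ is increasing and concave, and $\psi(x)/x$ lies between $(1-o(1))\log n$ and $2\log n$. Define $k_*\in[1,k]$ by $\psi(k_*)=md^2\log d$. Then $k_*=md^{2+o(1)}$. Also $k_*\le(1-\beta)k$, because $\psi(k_*)\le(1-\beta)\psi(k)\le\psi((1-\beta)k)$.

Fix a small $\xi>0$. Put $k_0=\lfloor(1-\xi)k_*\rfloor$ and $k_1=\lceil k_*/(1-\beta)\rceil\le k$. Lemma B.6 gives

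$$\Phi(k_1)\le(1+o(1))\psi(k_*).$$

By Part 1, $(Z,Y_{k_0})$ determines the multiset $e_1+\dots+e_{k_0}$ w.h.p. Each value of this multiset has probability at most $k_0!/|\Omega|^{k_0}$, so its entropy is at least $(1-o(1))\psi(k_0)$. Fano's inequality and (5) give

$$\Phi(k_0)\ge(1-\xi-o(1))\psi(k_*).$$

Given $Z$, the sequence $Y_l$ is a random walk. Hence $I(e_1;Y_l\mid Z)=\Phi(l)-\Phi(l-1)$, and by data processing this is nonincreasing in $l$. Since $e_1$ is independent of $Z$ and $k_1-k_0\ge\beta k_*$,

$$I(e_1;\mathcal O)\le I(e_1;Y_k\mid Z)\le\frac{\Phi(k_1)-\Phi(k_0)}{k_1-k_0}\le\Big(\frac{2\xi}\beta+o(1)\Big)\log n .$$

As $\xi$ is arbitrary, $I(e_1;\mathcal O)=o(\log n)$.

Finally, suppose a list contains $e_1$ with probability $p$. It contains an independent uniform edge with probability at most $2n^{-\delta}$. Data processing for relative entropy gives $I(e_1;\mathcal O)\ge p\log(n^\delta/2)-\log2$, so $p=o(1)$. □

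### B.5. The linear decoder

Fix $t\le n$ probes with uniform attributes. Below, $C$ denotes absolute constants and $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure.

**Lemma B.7.** *Each $\Gamma_{ij}$ is invertible. Except with probability $O(n^{-3})$, we have $|K_{ij}(z,z')|\le Ct\log^3n$ for all $i,j,z,z'$.*

*Proof.* Write $z^q_{ij}=(s_q,s'_q)$, and let $f=\sum_q\omega_q\,\phi_{s_q}\otimes\phi_{s'_q}$, summed over the probes used for $(i,j)$. For $0<r<\zeta/t$, clearness gives

$$f(s_q-r,\cdot)-f(s_q+r,\cdot)=\omega_q\phi_{s'_q}.$$

The strips $|x-s_q|<\zeta/t$ are disjoint, and $\|\phi_{s'_q}\|^2\ge\zeta(1-\zeta)$. Squaring and integrating gives

$$\textstyle\sum_q\omega_q^2\le Ct\|f\|^2,\tag{6}$$

which proves invertibility.

Put $L=\lceil\log_2t\rceil$. By Chernoff's bound, with the stated probability, every dyadic rectangle of area $2^{-L}$ or $2^{1-L}$ contains at most $C\log n$ of the points $z^q_{ij}$, for every $i,j$.

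Fix $z=(x,y)$. Let $\mu_l$ and $\nu_l$ average over the dyadic intervals of length $2^{-l}$ containing $x$ and $y$, respectively. Since $\mu_0\phi_s=0$, evaluation of $f$ at $z$ decomposes as

$$\sum_{l=1}^L(\mu_l-\mu_{l-1})\otimes\nu_{L-l}+\sum_{l=1}^L(\mu_l-\mu_{l-1})\otimes(\mathrm{ev}_y-\nu_{L-l})+(\mathrm{ev}_x-\mu_L)\otimes\mathrm{ev}_y .$$

By Cauchy–Schwarz, the first sum contributes at most $2L\,2^{L/2}\|f\|$.

Each of the other $L+1$ functionals has absolute value at most one on $\phi_s\otimes\phi_{s'}$. It vanishes unless $(s,s')$ lies in a particular dyadic rectangle of area $2^{1-L}$ or $2^{-L}$. Together these functionals contribute at most $(L+1)(C\log n\sum_q\omega_q^2)^{1/2}$.

By (6), $f(z)^2\le Ct\log^3n\,\|f\|^2$. The result follows because $K_{ij}(z,z)=\sup_ff(z)^2/\|f\|^2$ and $K_{ij}$ is positive semidefinite. □

**Proof of Theorem 3.3.** The assumptions give $m'\le m$ and $m'd\log^2n=o(n)$. W.h.p., the counts are read correctly and at least $0.9m'$ edges survive step 1. At most two survivors meet a given $e$, so the $t$ probes can be chosen.

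Fix such a $Q$, a pair $e=(a,b)$ and its probes. We show that $|\widehat H_e-H_e|<1/2$ except with probability $O(n^{-3})$. A union bound over $e$ then completes the proof. Each estimate below fails with probability $O(n^{-3})$.

*Step 1: signal.* Condition on probe attributes satisfying Lemma B.7 and $\mathcal C_t$. The points $z^e_{ij}$ are uniform, and $\int K_{ij}(z,z)\,dz$ equals the number of probes used for $(i,j)$. Hence

$$\mathbb E\,g(e)\ge t(0.4d-1)^2 .$$

The value $g(e)$ depends on the $d$ independent variables $(x^a_i)_{i\in I}$ and $(x^b_j)_{j\in J}$. Changing one of them changes $g(e)$ by at most $Cdt\log^3n$. By McDiarmid's inequality, $g(e)$ is within $td^{3/2+o(1)}$ of its mean. Thus

$$g(e)\ge td^2/8\ge C_1k\log n/32 .\tag{7}$$

*Step 2: individual interference.* Let $e'=(a',b')\ne e$, and suppose $a'\ne a$. The case $b'\ne b$ is symmetric. Condition on all attributes except $(x^a_i)_{i\in I}$. Since $I\cap J=\emptyset$, this fixes every $z^{e'}_{ij}$.

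Grouped by $i$, the value $g(e')$ is a sum of independent centered terms, each bounded by $Cdt\log^3n$. Hoeffding's inequality and a union bound give

$$\max_{e'\ne e}|g(e')|\le td^{3/2+o(1)}\le d^{-1/2+o(1)}g(e).\tag{8}$$

*Step 3: total interference.* Let $\mathcal F$ be the span of the functions $x\mapsto\phi_{x_i^{u_q}}(x_i)$ on $[0,1]^I$, over all $i\in I$ clear at $u_q$. Define $\mathcal F'$ in the same way from $J$ and the nodes $v_q$.

Each $f\in\mathcal F$ is an orthogonal sum $\sum_if_i(x_i)$ of step functions whose steps have length at least $\zeta/t$. Therefore

$$f(x)^2\le d\sum_if_i(x_i)^2\le(dt/\zeta)\|f\|^2 .$$

We use the matrix Chernoff bound (Tropp, 2012) in the following form. For at most $n$ independent vectors $y_w\in\mathbb R^p$ with $\mathbb Ey_wy_w^\top=\mathrm{Id}$ and $|y_w|^2\le B$, the largest eigenvalue of $\sum y_wy_w^\top$ exceeds $2n$ with probability at most $p\,e^{-n/(3B)}$.

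Apply this to an orthonormal basis of $\mathcal F$, evaluated at the nodes outside the probes. Here $p\le dt$ and $B=dt/\zeta$. These nodes contribute at most $2n\|f\|^2$ to $\sum_wf(x^w)^2$, simultaneously for all $f\in\mathcal F$.

For the probe endpoints, Chernoff's bound shows that, in each attribute, every interval of length $\lambda\ge\zeta/t$ contains at most $C\lambda t\log n$ of their values. They therefore contribute at most $Cdt\log n\,\|f\|^2\le n\|f\|^2$.

So evaluation $\mathcal F\to\mathbb R^V$ has norm at most $\sqrt{3n}$, and the same holds for $\mathcal F'$. Now $g$ is the evaluation on node pairs of $\sum_{ij}K_{ij}(z^e_{ij},\cdot)\in\mathcal F\otimes\mathcal F'$. The summands are centered in each variable, hence orthogonal, and their squared norms add up to $g(e)$. It follows that

$$\sum_{e'\in\Omega}g(e')^2\le9n^2g(e).\tag{9}$$

*Step 4: rounding.* Condition on $\boldsymbol X$. Then $\widehat H_e-H_e$ is the centered sum of the $k$ independent variables $g(e_s)\mathbf 1[e_s\ne e]/g(e)$. By (8), each is $o(1/\log n)$ in absolute value. By (7) and (9), the total variance is at most

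$$10k/g(e)\le320/(C_1\log n).$$

With $C_1=10^4$, Bernstein's inequality gives $\mathbb P(|\widehat H_e-H_e|\ge1/2)=O(n^{-3})$. □
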